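# Distance computation from secure hashes: a sharp privacy threshold and the cost of key reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

Two parties can have the distance between their signals estimated by a third party who sees only keyed hashes. Jimenez and Raj showed that modular hashes allow this up to a threshold $T$, and that the expected distance between the hashes saturates further out. The saturation is gradual. For the third party's advantage to fall to $2^{-\beta}$, the signals must be $\Omega(T\sqrt\beta)$ apart. If one key is used for several signals, no separation is enough.

We address both limitations with matching upper and lower bounds. For one comparison, a hash of optimal length $O(\beta T^2/\epsilon^2)$ gives every distance up to $T$ with precision $\epsilon$, while the two hashes are jointly $2^{-\beta}$-close to uniform from distance $T+\epsilon$ on. For a key reused without limit, we require that groups of signals at distance at least $cT$ leak at most $\eta$ bits per comparison. For every $c>1$, the shortest hash that does this in high dimension has length $\eta^{-1/(c^2-1)+o(1)}$. The lower bound holds for arbitrary hashes and decoders, and follows from an interpolation inequality for mutual information.

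## 1. Introduction

Matching, retrieval and clustering all depend on distances between signals, and the owners of the signals often wish to keep them private. Suppose that Alice holds $\mathbf x_1\in\mathbb R^N$ and Bob holds $\mathbf x_2\in\mathbb R^N$. They share a secret key, and each sends a hash to a third party, Charlie, whose computing power is unlimited. Charlie should be able to estimate $r=\|\mathbf x_1-\mathbf x_2\|$ when $r\le T$. When $r$ is larger, he should learn only that fact.

Cryptographic solutions to related problems include private approximation of the Euclidean distance [7] and fuzzy set intersection [8]. They are interactive and rely on computational assumptions. Private simultaneous message protocols [9] need no such assumptions and can be applied to sketches of the signals. Their generic constructions lengthen the messages polynomially and are designed for a single use of the key.

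Hashing is a lighter alternative. Boufounos and Rane [3] introduced binary embeddings for which the mutual information between two hashes decays with the distance. These were extended to larger alphabets in [2] and to general periodic maps in [4]. Other ways of shaping the collision probability for privacy appear in [5, 6]. Jimenez and Raj [1] computed the expected Lee distance between modular hashes exactly, and deduced that $r\le T$ can be estimated from hashes whose length does not depend on $N$. Their hash leaks over a wide range of distances beyond $T$, and they leave the multiparty case open. To our knowledge, the least length needed for a given level of secrecy has not been determined, for either a fresh or a reused key.

In this paper we determine it up to a constant factor for a fresh key, and we find its exact exponent for a reused key. The constructions are assembled from known tools. The first combines the syndrome coding of Körner and Marton [10], also used in property-preserving hashing [11], with the leftover hash lemma [12]. The second applies min-hashing, or correlated sampling [15, 16], to Gaussian densities, and is related to the ball carving of Andoni and Indyk [17].

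The main new argument is the converse for reused keys. Its closest predecessor is the lower bound of O'Donnell, Wu and Zhou [18] for locality-sensitive hashing, which rests on log-convexity of collision probabilities. Our decoders need not count collisions, and our first construction shows that the mutual information between two hashes is far from log-convex. We prove that approximate log-convexity is restored when pairs of signals are replaced by pairs of sets.

Section 2 treats a fresh key and Section 3 a reused key. Section 4 gives the protocol and Section 5 concludes. The proofs are in Section 6.

## 2. Limited Distance Computation with a Sharp Threshold

Logarithms are in base 2 unless written $\ln$. We write $H$ for entropy, $h$ for binary entropy and $I$ for mutual information. Closeness of distributions is measured in total variation. Throughout, $0<\epsilon\le T$, $c>1$, and $\beta\ge2$ is an integer.

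### 2.1. Threshold Hashing

**Definition.** A *$(T,c,\epsilon,\beta)$-hash of length $\ell$* is a random function $Q:\mathbb R^N\to\{0,1\}^\ell$ together with a decoder. Part of the randomness of $Q$ may be public, and the decoder sees only that part and two hashes. We require the following.

1. For every $\mathbf x$, the hash $Q(\mathbf x)$ is uniform and independent of the public part.
2. For every two signals at distance $r$, the decoder's answer is valid with probability at least $1-2^{-\beta}$. A number is valid if it is within $\epsilon$ of $r$ and $r<cT$. The answer "far" is valid if $r>T$.

Mutual information between hashes is always conditioned on the public part.

The modular hash of [1, 2] is $Q_{k,A,U}(\mathbf x)=\lfloor A\mathbf x+U\rfloor \bmod k$. Here $A$ is an $M\times N$ matrix with i.i.d. $\mathcal N(0,\delta^{-2})$ entries, and $U$ is uniform on $[0,k]^M$. The main theorem of [1] (Theorem 2 there) states that, for even $k$, the Lee distance $\min(|a-b|,k-|a-b|)$ between corresponding components of two hashes has expectation

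$$
\frac k4-\frac{2k}{\pi^2}\sum_{j\ge1\text{ odd}}\frac1{j^2}\,e^{-2(\pi rj/\delta k)^2}. \tag{1}
$$

With $\delta=\sqrt{2/\pi}$, the bounds of [1] give precision $\epsilon\le T/2$ from the mean Lee distance of $O(\beta(T/\epsilon)^2\log(T/\epsilon))$ components.

Formula (1) also limits the secrecy of that scheme. The Lee distance lies in $[0,k/2]$, so reaching this precision requires $k\ge T$. For the same reason, the pair of hashes is at distance at least $\frac4{\pi^2}e^{-\pi^3r^2/k^2}$ from uniform. This falls to $2^{-\beta}$ only when $r=\Omega(T\sqrt\beta)$.

Changing $\delta$ narrows the gap only at an exponential price. For $k=2$, for instance, (1) shows that the correlation $\rho(r)$ of two corresponding bits is a mixture of Gaussian functions of $r$. Jensen's inequality gives $\rho(cT)\ge\rho(T)^{c^2}$. Secrecy at $cT$ needs $\rho(cT)\le2^{1-\beta}$, and detection at $T$ needs $M=\Omega(\rho(T)^{-2})$. Hence $M=\Omega(4^{\beta/c^2})$.

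### 2.2. A Sharp Threshold from Syndromes

Let $B(\mathbf x)=Q_{2,A,U}(\mathbf x)\in\mathbb F_2^M$, with $\delta=\pi T$. Take a public uniform matrix $G\in\mathbb F_2^{\ell\times M}$ and a secret uniform vector $V\in\mathbb F_2^\ell$, and put

$$
Q(\mathbf x)=GB(\mathbf x)+V. \tag{2}
$$

**Theorem 1.** Let $M=\lceil1600(\beta+3)T^2/\epsilon^2\rceil$. For a suitable $\ell\le M$, the map (2) is a $(T,1+\epsilon/T,\epsilon,\beta)$-hash in every dimension. The law of Charlie's view $(G,Q(\mathbf x_1),Q(\mathbf x_2))$ depends only on $r$. If $r\ge T+\epsilon$, this view is $2^{-\beta}$-close to uniform, and $I(Q(\mathbf x_1);Q(\mathbf x_2))\le\ell\,2^{-\beta}$.

The transition from accuracy to secrecy is thus no wider than the precision. We have not optimized the constant. The order of the length is optimal even without secrecy, by a standard indexing argument in the manner of Jayram and Woodruff [13].

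**Proposition 1.** If $\beta\ge4$, $\epsilon\le T/5$ and $N\ge2^\beta T^2/\epsilon^2$, then every $(T,c,\epsilon,\beta)$-hash has length $\Omega(\beta T^2/\epsilon^2)$.

The decoder of Theorem 1 uses exhaustive search. This can be avoided by encoding the answer in the rank of a random matrix, an idea familiar from randomizing polynomials [14].

**Proposition 2.** There is a $(T,1+\epsilon/T,\epsilon,\beta)$-hash of length $O(\beta^2T^4/\epsilon^4)$, with hashing and decoding in polynomial time, whose pair of hashes is $2^{-\beta}$-close to uniform whenever $r\ge T+\epsilon$.

## 3. Limited Distance Computation with a Reused Key

### 3.1. Leakage Rate

When many signals are hashed with one function, Charlie necessarily learns about the close pairs. We ask that he learn almost nothing about how distant groups are related. For a finite set $X$, let $Q(X)$ be the list of its hashes.

**Definition.** A $(T,c,\epsilon,\beta)$-hash has *leakage rate at most $\eta$* if

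$$
I(Q(X);Q(Y))\le\eta\,|X|\,|Y|
$$

for all finite $X,Y\subset\mathbb R^N$ such that $\|\mathbf x-\mathbf y\|\ge cT$ for all $\mathbf x\in X$ and $\mathbf y\in Y$.

The product $|X||Y|$ counts the comparisons between the two groups. For single signals, the left side is the measure of privacy used in [3].

The modular hash with $k\ge4$ has a large leakage rate however large $c$ is. Take $X=\{\mathbf 0\}$ and $Y=\{\mathbf v,2\mathbf v,3\mathbf v\}$. For all real $a$ and $u$,

$$
\lfloor u\rfloor-\lfloor u+a\rfloor-\lfloor u+2a\rfloor+\lfloor u+3a\rfloor\in\{-1,0,1\}.
$$

The hashes of $Y$ therefore leave only three possibilities for each component of the hash of $\mathbf 0$. The mutual information is at least $M\log(k/3)$ for every $\mathbf v\neq\mathbf 0$.

### 3.2. Small Leakage from Correlated Sampling

Fix $s\ge1$, and let $\varphi$ be the density of $\mathcal N(0,(T/2s)^2I_N)$. To each signal associate the region

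$$
S_{\mathbf x}=\{(\mathbf z,u):0<u\le\varphi(\mathbf z-\mathbf x)\},
$$

which has volume one. Let points arrive in $\mathbb R^N\times(0,\infty)$ according to a Poisson process, at rate one per unit of volume and time. Give them independent uniform labels in $\mathbb Z_k$.

One component of $Q(\mathbf x)$ is the label of the first point to arrive in $S_{\mathbf x}$. The hash has $M$ components, obtained from independent secret processes. As required in [1], its components are independent and uniform.

**Theorem 2.** For every $c>1$ there is a constant $C$ with the following property. Let $0<\eta\le1/8$ and $\kappa=\beta T^2/\epsilon^2$. For suitable $s$, $k$ and $M$, this construction is, in every dimension, a $(T,c,\epsilon,\beta)$-hash with leakage rate at most $\eta$ and length

$$
\ell\le C\kappa\,(\kappa/\eta)^{1/(c^2-1)}\log^C(\kappa/\eta).
$$

The law of $Q(X)$ depends only on the distances within $X$.

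### 3.3. The Exponent Is Optimal

The converse rests on an inequality for arbitrary random strings indexed by the Hamming cube. It says that if distant sets share little information, then so does some nearby pair.

**Proposition 3.** Let $1\le q<p$ be integers, $0<\theta\le\ell$, and $n\ge3p\ell/\theta$. Let $(W_x)_{x\in\{0,1\}^n}$ be random $\ell$-bit strings, and let $R$ be any random variable. Suppose that

$$
I(W_X;W_Y\mid R)\le\theta|X||Y|
$$

whenever all Hamming distances between $X$ and $Y$ equal $2p$. Then some pair $x,y$ at Hamming distance $2q$ satisfies

$$
I(W_x;W_y\mid R)\le\big(2\log(\ell/\theta)+4\big)^{q(p-q)}\,\ell^{1-q/p}\,\theta^{q/p}.
$$

Hashes of nearby signals must share information, since the decoder recognizes them. This gives the lower bound.

**Theorem 3.** Consider any $(T,c,\epsilon,\beta)$-hash on $\mathbb R^N$ with length $\ell$ and leakage rate at most $\eta$, where $0<\eta\le1/8$.

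(a) If $p,q$ are positive integers with $p/q\ge c^2$, and $N\ge3p\ell/\eta$, then

$$
\ell\ge8^{-p/(p-q)}\big(2\log(\ell/\eta)+4\big)^{-pq}\,\eta^{-q/(p-q)}.
$$

(b) For every $0<\alpha<1/(c^2-1)$ there is $C=C(c,\alpha)$ such that $\ell\ge\eta^{-\alpha}$ whenever $\eta\le1/C$ and $N\ge C\log(1/\eta)$.

Theorems 2 and 3(b) together determine the exponent.

**Corollary.** Fix $c>1$, $T$, $\epsilon$ and $\beta$. As $\eta\to0$ with $N/\log(1/\eta)\to\infty$, the least length of a $(T,c,\epsilon,\beta)$-hash with leakage rate at most $\eta$ is

$$
\eta^{-\frac1{c^2-1}+o(1)}.
$$

For rational $c^2$ and large $N$, part (a) shows that the bounds agree up to a power of $\log(1/\eta)$.

The sets responsible for the leakage are of moderate size. Since $I(Q(X);Q(Y))\le\ell\min(|X|,|Y|)$, sets that violate rate $\eta$ have fewer than $\ell/\eta$ elements. In high dimension, every hash of length $\ell$ therefore leaks at least $\ell^{1-c^2-o(1)}$ bits on some two separated groups of at most $\ell^{c^2+o(1)}$ signals. No construction can keep the exponential secrecy of Theorem 1 over that many uses.

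## 4. Protocol to Compute Distances

**Input:** Two or more parties hold signals in $\mathbb R^N$. Charlie follows the protocol and does not collude with them.

**Output:** For each requested pair, an estimate of its distance or the answer "far".

**Protocol:**

1. The parties choose the parameters and draw $Q$, keeping its secret part from Charlie. They use Theorem 1 or Proposition 2 for one comparison, and Theorem 2 for many.
2. Each party sends Charlie one hash per signal.
3. Charlie runs the decoder on each requested pair and returns the answer to its owners.

Each answer is valid with probability at least $1-2^{-\beta}$. In a single comparison with $r\ge T+\epsilon$, Charlie could have generated his view himself, up to error $2^{-\beta}$.

For many comparisons, suppose the signals form groups $X_1,\dots,X_m$ at mutual distance at least $cT$. The relative entropy of Charlie's view with respect to the product of the laws of the $Q(X_j)$ is

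$$
\sum_j I\big(Q(X_j);Q(X_1\cup\dots\cup X_{j-1})\big)\le\eta\sum_{i<j}|X_i||X_j|.
$$

By Theorem 2, that product law is determined by the distances within the groups. The relative positions of the groups are thus hidden up to the displayed error.

These guarantees concern Charlie. The other parties receive only his answers, and we make no further claim about what a holder of the key can infer from them.

## 5. Conclusions

With a fresh key, the gradual saturation of modular hashes can be replaced by a sharp threshold, at a constant-factor cost in length. With a reused key, the leakage can decrease only polynomially in the length, and the best exponent is $c^2-1$.

Several questions remain. Can the length of Theorem 1 be attained with a fast decoder? The key in Theorem 2 is an ideal random object, and we have not given an efficient way to store or evaluate it. Can it be made compact? Finally, what is the optimal dependence on $\epsilon$ and $\beta$ when the key is reused?

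## 6. Appendix - Proofs

### Theorem 1 (sharp threshold)

**Proof.** *Parameters.* Put $t=r/T$, $c=1+\epsilon/T\le2$ and $D=B(\mathbf x_1)+B(\mathbf x_2)$. By (1) with $k=2$, the bits of $D$ are i.i.d. with mean

$$
f(t)=\frac12-\frac4{\pi^2}\sum_{j\text{ odd}}\frac{e^{-j^2t^2/2}}{j^2},
\qquad\text{and}\qquad
f'(t)=\frac4{\pi^2}\,t\sum_{j\text{ odd}}e^{-j^2t^2/2}\quad(t>0).
$$

So $f$ increases from $0$ towards $1/2$. For $0<t\le1/2$,

$$
t\sum_{j\text{ odd}}e^{-j^2t^2/2}\ge\frac12\int_t^\infty e^{-u^2/2}\,du>0.38.
$$

For $1/2\le t\le2$, the first term alone is at least $2e^{-2}>0.27$. Hence $f'\ge1/10$ on $(0,2]$. Also $f(2)<0.45$, and $h'\ge1/4$ on $(0,0.45]$.

Define

$$
\tau=\frac{\epsilon}{40T},\qquad f_j=f(1)+j\tau,\qquad \ell=\lceil Mh(f_2)\rceil,\qquad \mu=2^{-\beta-3}.
$$

Then $f_4\le f(c)<0.45$, and $h(f_{j+1})-h(f_j)\ge\tau/4$ for $0\le j\le3$. Since $M\tau^2\ge\beta+3$ and $\tau\le1/40$, we have $e^{-2M\tau^2}\le\mu$ and $2^{-M\tau/4}\le\mu^2$. Write $|D|$ for the Hamming weight. By Hoeffding's inequality, each of the events $|D|/M>f(t)+\tau$ and $|D|/M<f(t)-\tau$ has probability at most $\mu$.

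Because of $V$, the hash $Q(\mathbf x_1)$ is uniform and independent of $(G,D)$. Moreover $Q(\mathbf x_1)+Q(\mathbf x_2)=GD$. This proves the first requirement of the definition and shows that the law of the view depends only on $r$.

*Accuracy.* The decoder searches for $d\in\mathbb F_2^M$ with $|d|\le f_1M$ and $Gd=GD$. If there is exactly one, it returns $T\hat t$, where $\hat t=f^{-1}(|d|/M)$. Otherwise it returns "far".

There are at most $2^{Mh(f_1)}$ candidates, and each $d\ne D$ satisfies $Gd=GD$ with probability $2^{-\ell}$. So a wrong candidate passes with probability at most $\mu^2$. Outside an event of probability $2\mu+\mu^2\le2^{-\beta}$, no wrong candidate passes and $\big||D|/M-f(t)\big|\le\tau$.

In that case the decoder returns a number exactly when $|D|\le f_1M$. This holds if $t\le1$. Whenever it holds, $f(t)\le f_2$ and $f(\hat t)\le f_1$. Hence $t,\hat t<c$ and $|t-\hat t|\le10\tau\le\epsilon/T$, so the answer is valid.

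*Secrecy.* Let $t\ge c$, and let $P$ be the law of $D$. Call $d$ heavy if $|d|\ge(f(t)-\tau)M$. Then $D$ is heavy with probability at least $1-\mu$.

Since $f(t)<1/2$, the probability $P(d)$ decreases with $|d|$. Cross-entropy is at least entropy, so every heavy $d$ satisfies

$$
P(d)\le2^{-Mh(f(t)-\tau)}\le2^{-Mh(f_3)}\le2\mu^2\,2^{-\ell}.
$$

The leftover hash lemma [12] states that if $Z$ is independent of $G$ and has all point probabilities at most $\gamma2^{-\ell}$, then $(G,GZ)$ is $\frac12\sqrt\gamma$-close to uniform. Apply it to $D$ conditioned on being heavy, with $\gamma=4\mu^2$. It follows that $(G,GD)$, and hence the whole view, is $2\mu$-close to uniform.

Finally, let $D'$ be an independent copy of $D$. For fixed $d$, the average over $G$ of $\mathbb P(GD'=Gd\mid G)$ is at most $P(d)+2^{-\ell}$. By Jensen's inequality,

$$
I(Q(\mathbf x_1);Q(\mathbf x_2))=\ell-H(GD\mid G)\le\mathbb E\log\big(1+2^\ell P(D)\big)\le3\mu^2+(\ell+1)\mu\le\ell\,2^{-\beta}.\qquad\square
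$$

### Proposition 1 (length for one comparison)

**Proof.** Let $m=\lfloor T^2/(17\epsilon^2)\rfloor\ge1$ and $L=2^{\beta-2}$. Take orthonormal vectors $\mathbf e_{ij}$ for $i\le m$ and $j\le L$. For uniform $\sigma\in\{1,\dots,L\}^m$, put

$$
\mathbf x=\frac T{\sqrt{2m}}\sum_i\mathbf e_{i\sigma_i},\qquad \mathbf y_{ij}=\frac T{\sqrt2}\,\mathbf e_{ij}.
$$

The distance $\|\mathbf x-\mathbf y_{ij}\|$ is $T\sqrt{1-m^{-1/2}}$ if $\sigma_i=j$, and $T$ otherwise. These values differ by at least $T/(2\sqrt m)>2\epsilon$.

Given the key and $Q(\mathbf x)$, trying all $j$ therefore recovers any one $\sigma_i$ with error probability at most $L2^{-\beta}=1/4$. The $\sigma_i$ are independent, so Fano's inequality gives $\ell\ge m\big(\tfrac34(\beta-2)-1\big)$. $\square$

### Proposition 2 (fast decoding)

**Proof.** Keep the notation of the proof of Theorem 1, and let $m=\lceil f_2M\rceil$. Take secret independent uniform vectors $a_i,b_i\in\mathbb F_2^m$ for $i\le M$, and a secret uniform $m\times m$ matrix $V$. Put

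$$
Q(\mathbf x)=V+\sum_iB(\mathbf x)_i\,a_ib_i^\top .
$$

The sum of the two hashes is $\Sigma=\sum_{i:D_i=1}a_ib_i^\top$, and $Q(\mathbf x_1)$ is uniform and independent of $\Sigma$. The decoder returns $Tf^{-1}(\operatorname{rank}\Sigma/M)$ if $\operatorname{rank}\Sigma\le f_1M$, and "far" otherwise.

Fix $D$, and let $j=\min(|D|,\lfloor f_1M\rfloor+1)$. Adding $ab^\top$ to a matrix lowers its rank by at most one. It raises the rank unless $a$ is in the column space or $b$ is in the row space. When the rank is at most $j$, this exception has probability at most $2^{j+1-m}$.

Applying this to the last $j$ terms of $\Sigma$ shows that $\operatorname{rank}\Sigma\ge j$, except with probability at most $4M2^{-\tau M}\le\mu$. Here we used $M\le(\tau M)^2$ and $\tau M\ge40(\beta+3)$. Since also $\operatorname{rank}\Sigma\le|D|$, the decoder then obtains $|D|$ if $|D|\le f_1M$ and answers "far" otherwise. Validity follows as in Theorem 1, with error at most $3\mu$.

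If $r\ge T+\epsilon$, then $|D|\ge f_3M$ except with probability $\mu$. In that case the $b_i$ with $D_i=1$ span $\mathbb F_2^m$, except with probability at most $2^{m-|D|}\le\mu$. When they span, the randomness of the $a_i$ makes the rows of $\Sigma$ independent and uniform. $\square$

### Theorem 2 (construction for a reused key)

**Proof.** The Poisson process is invariant under isometries of $\mathbb R^N$, and $\varphi$ is radial. So the law of $Q(X)$ depends only on the distances within $X$.

*Agreement probability.* Let $w(v)=\mathbb P(|Z|>v)$ for a standard normal $Z$, and put $v=sr/T$. The volume of $S_{\mathbf x_1}\cap S_{\mathbf x_2}$ is the integral of the smaller of two Gaussian densities, which is $w(v)$.

The two signals select the same point exactly when the first arrival in the union of their regions lies in the intersection. Hence two corresponding components agree with probability

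$$
a(v)=\frac1k+\Big(1-\frac1k\Big)J(v),\qquad J(v)=\frac{w(v)}{2-w(v)}.
$$

Let $k$ be the least power of two that is at least $2/w(s+1/s)$. Then $(1-1/k)J\ge a/2$ on $[0,s+1/s]$. The Gaussian hazard rate is increasing, so $-(\ln J)'\ge-(\ln w)'\ge\sqrt{2/\pi}$. Therefore

$$
-(\ln a)'>\tfrac13\quad\text{on }[0,s+1/s]. \tag{3}
$$

*Accuracy.* Put

$$
\lambda=\frac{\min(\epsilon/T,\,c-1)}{3s},\qquad M=\Big\lceil\frac{108(\beta+1)k}{\lambda^2}\Big\rceil .
$$

Let $\hat a$ be the fraction of components that agree. Since $a(v)\ge1/k$, the multiplicative Chernoff bound gives $|\hat a-a(v)|\le\lambda a(v)/6$, except with probability $2e^{-(\beta+1)}\le2^{-\beta}$. Assume that this inequality holds. Then $|\ln\hat a-\ln a(v)|\le\lambda/3$.

The decoder answers "far" if $\hat a<a(s+\lambda)$. Otherwise it returns $T\hat v/s$, where $\hat v=a^{-1}(\hat a)\in[0,s+\lambda]$. By (3), it returns a number if $v\le s$.

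Suppose it returns a number. Since $s+3\lambda\le s+1/s$ and $a$ is decreasing everywhere, (3) gives $|v-\hat v|\le\lambda$. So the error is at most $T\lambda/s\le\epsilon$, and $v\le s+2\lambda<cs$. The answer is valid in both cases.

*Leakage.* Let $X,Y$ be nonempty and at distance at least $cT$. Put $\omega=w(cs)$ and $S_Y=\bigcup_{\mathbf y\in Y}S_{\mathbf y}$. Consider one component $Q_1$ of the hash, and define two variables for each $\mathbf x\in X$.

- $F_{\mathbf x}$ is the label of the first arrival in $S_{\mathbf x}\setminus S_Y$, or $0$ if that set has volume zero.
- $Z_{\mathbf x}$ is $Q_1(\mathbf x)$ if the first arrival in $S_{\mathbf x}$ lies in $S_Y$, and a blank symbol otherwise.

These two variables determine $Q_1(\mathbf x)$. The family $F_X$ depends only on the process outside $S_Y$, so it is independent of $Q_1(Y)$. Thus

$$
I(Q_1(X);Q_1(Y))\le I(Z_X;Q_1(Y)\mid F_X)\le\sum_{\mathbf x\in X}H(Z_{\mathbf x}).
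$$

The probability $u$ that $Z_{\mathbf x}$ is not blank is the volume of $S_{\mathbf x}\cap S_Y$. It is at most $u'=\min(1,|Y|\omega)$, and $u'\ge\omega$. The function $u\log(ek/u)$ increases on $[0,1]$, so

$$
H(Z_{\mathbf x})\le u\log\frac{ek}u\le u'\log\frac{ek}{u'}\le|Y|\,\omega\log\frac{ek}\omega .
$$

The components are independent, so the leakage rate is at most $M\omega\log(ek/\omega)$.

*Choice of $s$.* Constants may now depend on $c$. For $v\ge1$ we have $w(v)=\Theta(e^{-v^2/2}/v)$. Hence $k=O(se^{s^2/2})$ and $M=O(\kappa s^3e^{s^2/2})$. The length $M\log k$ and the leakage rate are therefore, respectively,

$$
O\big(\kappa s^5e^{s^2/2}\big)\qquad\text{and}\qquad O\big(\kappa s^5e^{-(c^2-1)s^2/2}\big).
$$

Choose $s$ so that $e^{(c^2-1)s^2/2}=C_0(\kappa/\eta)\log^3(\kappa/\eta)$. For a large enough $C_0=C_0(c)$, we have $s\ge1$, the rate is at most $\eta$, and the length is as claimed. $\square$

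### Proposition 3 (interpolation of mutual information)

**Proof.** Put $K=2\log(\ell/\theta)+4$, and identify points of the cube with subsets of $\{1,\dots,n\}$. Families of points may contain repetitions, which count towards their size and are kept in unions. The hypothesis remains true for such families. The *support* of a family is the union of its members.

Define

$$
\mathcal I(X,Y)=\mathbb E_g\,I(W_{gX};W_{gY}\mid R),\qquad \phi(X,Y)=\frac{\mathcal I(X,Y)}{|X||Y|},
$$

where $g$ is uniform in the group generated by permutations and flips of coordinates. Then $\mathcal I$ is invariant under this group and inherits the linear inequalities satisfied by mutual information. In particular,

$$
\phi(X,Y)\le\frac{\ell}{\max(|X|,|Y|)}. \tag{4}
$$

We use the following families.

- A *forest of height $0$* consists of one or more copies of the empty set.
- A *tree of height $j\ge1$* is obtained from a forest of height $j-1$ by adding one coordinate outside its support to all its members. This coordinate is the *stem*.
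- A *forest of height $j\ge1$* is a union of one or more trees of height $j$ with disjoint supports.

Every member of a forest of height $j$ has $j$ elements. So if forests of heights $a$ and $b$ have disjoint supports, all distances between them equal $a+b$.

For $0\le a,b\le p$, let $\Phi(a,b)$ be the larger of $\theta$ and the supremum of $\phi$ over such pairs of forests. Write $\Phi_j=\Phi(j,j)$. By (4), $\Phi_0\le\ell$. By the hypothesis, $\Phi_p=\theta$.

*Step 1: for $1\le j<p$,*

$$
\Phi_j\le2\,\Phi(j-1,j+1). \tag{5}
$$

Let $X,Y$ be forests of height $j$ with disjoint supports, and assume $|X|\le|Y|$. Write $X$ as a union of trees $X_1,\dots,X_m$, and put $Y_i=Y\cup X_1\cup\dots\cup X_{i-1}$. The chain rule gives

$$
\mathcal I(X,Y)\le\sum_i\mathcal I(X_i,Y_i).
$$

Flipping the stem of $X_i$ turns $X_i$ into a forest of height $j-1$ and $Y_i$ into a tree of height $j+1$. Their supports remain disjoint. Since $|Y_i|\le2|Y|$, invariance gives

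$$
\mathcal I(X_i,Y_i)\le2\,\Phi(j-1,j+1)\,|X_i||Y|.
$$

Summing over $i$ proves (5).

*Step 2: for $0\le a,b\le p$,*

$$
\Phi(a,b)\le\tfrac K2\sqrt{\Phi_a\Phi_b}. \tag{6}
$$

Let $X,Y$ be forests of heights $a,b$ with disjoint supports and $\phi(X,Y)>\theta$. We show that one of them can be doubled while lowering $\phi$ by at most $\frac12\sqrt{\Phi_a\Phi_b}$.

By (4), both forests have fewer than $\ell/\theta$ members, so each support has fewer than $n/3$ elements. Suppose first that $\Phi_a|X|^2\le\Phi_b|Y|^2$. Choose a permutation of coordinates that fixes the support of $Y$ pointwise and moves the support of $X$ to unused coordinates. Let $X'$ be the image of $X$.

Then $X\cup X'$ is a forest of height $a$ whose support is disjoint from that of $Y$, and $\mathcal I(X',Y)=\mathcal I(X,Y)$. For any random variables, the chain rule gives

$$
I(A,A';B)\ge I(A;B)+I(A';B)-I(A;A').
$$

Hence $\mathcal I(X\cup X',Y)\ge2\mathcal I(X,Y)-\Phi_a|X|^2$. Dividing by $2|X||Y|$, we get

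$$
\phi(X\cup X',Y)\ge\phi(X,Y)-\frac{\Phi_a|X|}{2|Y|}\ge\phi(X,Y)-\frac12\sqrt{\Phi_a\Phi_b}.
$$

If instead $\Phi_a|X|^2>\Phi_b|Y|^2$, we double $Y$ in the same way and obtain the same bound on the loss.

Repeat this operation as long as $\phi>\theta$. After $i$ doublings the product of the sizes is at least $2^i$, so (4) gives $\phi\le\ell2^{-i/2}$. The process therefore stops after at most $2\log(\ell/\theta)+1$ doublings. The original pair then satisfies

$$
\phi(X,Y)\le\theta+\big(\log(\ell/\theta)+\tfrac12\big)\sqrt{\Phi_a\Phi_b}.
$$

Since $\theta\le\sqrt{\Phi_a\Phi_b}$, this proves (6).

*Step 3: convexity.* By (5) and (6), $\Phi_j\le K\sqrt{\Phi_{j-1}\Phi_{j+1}}$ for $1\le j<p$. Equivalently, the sequence

$$
\log\Phi_j-j(p-j)\log K,\qquad 0\le j\le p,
$$

is convex. It follows that

$$
\Phi_q\le K^{q(p-q)}\,\Phi_0^{1-q/p}\,\Phi_p^{q/p}\le K^{q(p-q)}\,\ell^{1-q/p}\,\theta^{q/p}.
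$$

A single set with $q$ elements is a tree of height $q$. So $\Phi_q$ is at least the average of $I(W_x;W_y\mid R)$ over pairs at distance $2q$, and some pair satisfies the claimed bound. $\square$

### Theorem 3 (length for a reused key)

**Proof.** We first show that

$$
I(Q(\mathbf x);Q(\mathbf y))\ge\tfrac18\qquad\text{whenever }\|\mathbf x-\mathbf y\|\le T. \tag{7}
$$

Call the *ideal view* the public part together with two independent uniform strings. By the first requirement of the definition, the mutual information between two hashes is the relative entropy of the decoder's view with respect to the ideal view.

For a pair at distance $cT$ this is at most $1/8$. By Pinsker's inequality, the view for that pair is $1/4$-close to ideal. The decoder answers "far" for that pair with probability at least $3/4$, so it does so on the ideal view with probability at least $1/2$.

For a pair at distance at most $T$, it answers "far" with probability at most $1/4$. The view for such a pair is therefore at distance at least $1/4$ from ideal, and Pinsker's inequality gives (7).

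(a) Apply Proposition 3 with $n=N$, $\theta=\eta$, $W_x=Q(Tx/\sqrt{2q})$, and $R$ the public part. Hamming distance $2q$ corresponds to Euclidean distance $T$. Hamming distance $2p$ corresponds to $T\sqrt{p/q}\ge cT$. By (7),

$$
\tfrac18\le\big(2\log(\ell/\eta)+4\big)^{q(p-q)}\,\ell^{(p-q)/p}\,\eta^{q/p}.
$$

Raising both sides to the power $p/(p-q)$ gives the claim.

(b) Choose integers $p,q$ with $p/q>c^2$ and $q/(p-q)>\alpha$, and choose $\rho$ with

$$
\frac{c^2}{2p}<\rho<\frac1{2q}.
$$

Suppose that $\ell<\eta^{-\alpha}$. Let $n=\lceil3p\ell/\eta\rceil$, and let $\Pi$ be an $N\times n$ matrix with i.i.d. $\mathcal N(0,\rho T^2/N)$ entries, independent of $Q$. Put $W_x=Q(\Pi x)$, and let $R$ consist of $\Pi$ and the public part.

For $x,y$ at Hamming distance $d$, the quantity $\|\Pi x-\Pi y\|^2$ is distributed as $\rho dT^2\chi^2_N/N$. By the Chernoff bound there is $\gamma>0$, depending only on $c,p,q,\rho$, such that each of the following fails with probability at most $\xi=e^{-\gamma N}$:

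- a given pair with $d=2q$ is mapped to distance at most $T$;
- a given pair with $d=2p$ is mapped to distance at least $cT$.

For large enough $C$, the condition $N\ge C\log(1/\eta)$ gives $\xi\le(\eta/\ell)^2$. In particular $\xi\le1/2$, so by (7) every pair with $d=2q$ has $I(W_x;W_y\mid R)\ge1/16$.

Now let all Hamming distances between $X$ and $Y$ equal $2p$. If either set has more than $\ell/\eta$ elements, the entropy bound gives $I(W_X;W_Y\mid R)\le\eta|X||Y|$. Otherwise, note that $\Pi X$ and $\Pi Y$ are at distance at least $cT$ except with probability $\xi|X||Y|$. Hence

$$
I(W_X;W_Y\mid R)\le\eta|X||Y|+\xi|X||Y|\cdot\ell\min(|X|,|Y|)\le2\eta|X||Y|.
$$

Proposition 3 thus applies with $\theta=2\eta$. Since $\log(\ell/\eta)=O(\log(1/\eta))$, it yields

$$
\ell=\Omega\big(\eta^{-q/(p-q)}\log^{-pq}(1/\eta)\big).
$$

For small enough $\eta$, this contradicts $\ell<\eta^{-\alpha}$. $\square$
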